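\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\En}{\mathbb{E}_{n}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Proof of the Asymptotic Distribution of \\
Multilevel Polarization for Generalized \\
Erasure Channels over $\mathbb{Z}/q\mathbb{Z}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the stationary memoryless channel that reveals an element of $\mathbb{Z}/q\mathbb{Z}$ modulo a random divisor of $q$.
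Sakai, Iwata, and Fujisaki determined the limiting proportions of its polarization levels under the transform $(u_1,u_2)\mapsto(u_1+\gamma u_2,u_2)$, where $\gamma$ is a unit.
We give a short and self-contained proof of their theorem for every $q\ge 2$, using only the binary erasure recursion, its monotonicity, and a union bound.
The proof also gives a closed formula for the proportions and an error bound that decays exponentially in the number of polarization steps.
\end{abstract}

\section{Introduction}

The polar transforms of Ar{\i}kan \cite{arikan} turn copies of a binary-input channel into synthetic channels, almost all of which are nearly noiseless or nearly useless.
On larger alphabets, partially noiseless channels may survive in the limit as well \cite{park,sahebi,nasser}.
This is called multilevel polarization, and the limiting proportions of the levels form its \emph{asymptotic distribution}.

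Sakai and Iwata \cite{itw} introduced a class of erasure channels over $\mathbb{Z}/q\mathbb{Z}$ and found their asymptotic distribution when $q$ is a prime power.
Sakai, Iwata, and Fujisaki \cite{sif} then settled every $q$.
For each pair of powers of distinct primes, their proof follows four coupled probability masses and evaluates the limits of their averages.
One induction assembles these limits along the run of an algorithm \cite[Theorem~2]{sif}, and a second induction establishes polarization \cite[Theorem~3]{sif}.
The expanded account \cite{maec} also obtains the distribution from an algorithm.
The lattice-theoretic treatment \cite{lattice}, which addresses non-stationary sources and infinite groups not considered here, again uses coupled masses and an algorithm.

In this paper, we prove the theorem with neither the coupled recursions nor the two inductions.
The probability that the output reveals the input modulo a fixed prime power evolves on its own, like the capacity of a binary erasure channel (BEC).
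All these probabilities pass through the \emph{same increasing map}.
Rounding them to $0$ or $1$ identifies the level of a synthetic channel, and monotonicity shows how often each level occurs.
The asymptotic distribution turns out to be the list of gaps between the initial probabilities, once they are sorted.

Several ingredients are known.
The BEC recursion is from \cite[Proposition~6]{arikan}, and the square-root estimate that we use for it is standard; see, e.g., \cite[Appendix~B]{gx}.
Hassani, Alishahi, and Urbanke \cite{hau} studied the composed BEC maps as functions of the starting point and showed that they approach step functions.
For totally ordered levels, the reduction to BECs appears in the prime-power case of \cite{itw,maec} and in Pilanci's study of minima and maxima of real random variables \cite{pilanci}.
In other notation, \cite[Lemmas~3 and~4]{sif} already show that our probabilities keep their order and their averages; a related order invariance appears in \cite{nasser}.
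Our contribution is the observation that these scalar processes suffice for arbitrary $q$, together with the formula and the error bounds that result.
Every fact about polarization that we use is proved below.

Theorem~\ref{th:mu} and Corollary~\ref{cor:sort} below correspond to Theorem~2 and Corollary~1 of \cite{sif}, while Theorem~\ref{th:polar} and Corollary~\ref{cor:level} correspond to its Theorem~3 and Corollary~2.
Two slips in the January 2018 text of \cite{sif} have to be corrected.
One index update in its algorithm can give a wrong answer when $q$ has four distinct prime factors; the Appendix gives an example and verifies the corrected algorithm for all $q$.
Also, the tolerance $\delta$ in its Corollary~2 cannot be arbitrarily large; we prove that statement for $0<\delta<\log 2$.

\section{Preliminaries}

\subsection{Notation and Polar Transforms}

Fix an integer $q\ge2$ and a unit $\gamma$ of the ring $\cX=\mathbb{Z}/q\mathbb{Z}$.
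Logarithms are to the base $q$.
We write $\omega(q)$, $\Omega(q)$, and $\tau(q)$ for the numbers of distinct prime factors, of prime factors with multiplicity, and of positive divisors of $q$, respectively.
The indicator of a statement $P$ is $\ind[P]$, and $|x|^{+}\coloneqq\max\{x,0\}$.

For a discrete memoryless channel $W$ with input alphabet $\cX$, the polar transforms are
\begin{align}
W^{-}(y_1,y_2\mid u_1)
&\coloneqq\frac1q\sum_{u_2\in\cX}W(y_1\mid u_1+\gamma u_2)\,W(y_2\mid u_2),\\
W^{+}(y_1,y_2,u_1\mid u_2)
&\coloneqq\frac1q\,W(y_1\mid u_1+\gamma u_2)\,W(y_2\mid u_2).
\end{align}
For $\bs=s_1\cdots s_n\in\{-,+\}^n$, applying $s_1,\dots,s_n$ in this order gives the synthetic channel $W^{\bs}$.
We denote by $\En$ the average over $\bs\in\{-,+\}^n$, and by $\Pn$ the proportion of these $2^n$ sequences that have a given property.

\subsection{Strong Polarization of the BEC}

The capacity of a BEC is transformed by the maps
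\begin{equation}
f_{-}(x)\coloneqq x^2,\qquad f_{+}(x)\coloneqq 1-(1-x)^2,\qquad 0\le x\le1.
\end{equation}
Define their compositions, and the rounded values of these, by
\begin{equation}
f_{\bs}\coloneqq f_{s_n}\circ\cdots\circ f_{s_1},
\qquad
\chi_{\bs}(x)\coloneqq\ind\big[f_{\bs}(x)>1/2\big].
\end{equation}
Both $f_{-}$ and $f_{+}$ are increasing and fix $0$ and $1$.
Hence
\begin{equation}
\chi_{\bs}\text{ is nondecreasing},\qquad \chi_{\bs}(0)=0,\qquad \chi_{\bs}(1)=1.
\label{eq:monotone}
\end{equation}
Put $\kappa\coloneqq\sqrt3/2<1$.
The following standard lemma (cf.\ \cite[Appendix~B]{gx}) expresses the polarization of the BEC.

\begin{lemma}
\label{lem:bec}
For all $x\in[0,1]$ and $n\ge0$,
\begin{equation}
\En f_{\bs}(x)=x,
\qquad
\En\big|f_{\bs}(x)-\chi_{\bs}(x)\big|\le\frac{\kappa^n}{2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bec}]
The first claim follows by iterating $f_-(x)+f_+(x)=2x$.
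For the second, let $g(x)\coloneqq\sqrt{x(1-x)}$.
Then
\begin{equation}
g(f_-(x))+g(f_+(x))
=g(x)\Big(\sqrt{x}\,\sqrt{1+x}+\sqrt{1-x}\,\sqrt{2-x}\Big)
\le\sqrt3\,g(x)
\end{equation}
by the Cauchy--Schwarz inequality.
Iterating gives $\En\, g(f_{\bs}(x))\le\kappa^n g(x)\le\kappa^n/2$.
Finally, the error in rounding a number $y\in[0,1]$ is $\min\{y,1-y\}\le g(y)$.
\end{IEEEproof}

\subsection{Multilevel Polarization}

The symmetric capacity $I(W)$ is the mutual information $I(X;Y)$ between a uniform input $X$ of $W$ and the output $Y$.
For $d\mid q$, let $\varphi_d:\cX\to\mathbb{Z}/d\mathbb{Z}$ be reduction modulo $d$; its kernel is $d\cX$.
The homomorphism channel $W[\ker\varphi_d]$ takes a coset of $d\cX$ as its input and sends a uniformly chosen element of that coset through $W$.
Thus $I(W[\ker\varphi_d])=I(\varphi_d(X);Y)$.

Following the criterion of \cite[Theorem~6]{nasser}, we say that $W$ is \emph{$\delta$-close to level $d$} if
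\begin{equation}
\big|I(W)-\log d\big|<\delta
\quad\text{and}\quad
\big|I(W[\ker\varphi_d])-\log d\big|<\delta.
\end{equation}
For small $\delta$, such a channel conveys its input modulo $d$ almost perfectly and conveys almost nothing else.

\subsection{Generalized Erasure Channels}

\begin{definition}[{\cite[Definition~2]{itw}}]
\label{def:V}
Let $\varepsilon=(\varepsilon_d)_{d\mid q}$ be a probability vector on the positive divisors of $q$.
On input $x\in\cX$, the erasure channel $V$ draws a divisor $D$ with law $\varepsilon$, independently of $x$, and outputs $(D,\varphi_D(x))$.
\end{definition}

Probability vectors $\varepsilon^{\bs}=(\varepsilon^{\bs}_d)_{d\mid q}$ are defined recursively, starting from $\varepsilon$ for the empty sequence.
If $D_1$ and $D_2$ are independent with law $\varepsilon^{\bs}$, then
\begin{equation}
\varepsilon^{\bs-}_d\coloneqq\Pr[\gcd(D_1,D_2)=d],
\qquad
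\varepsilon^{\bs+}_d\coloneqq\Pr[\lcm(D_1,D_2)=d].
\label{eq:recursion}
\end{equation}
That these vectors describe the synthetic channels is due to Sakai and Iwata \cite[Theorem~1]{itw}; see also \cite[Theorem~1]{lattice}.
We need this fact only for Corollary~\ref{cor:level}, in the following form, and we include the coset argument for completeness.

\begin{lemma}
\label{lem:capacity}
For every $\bs$ and every $d\mid q$,
\begin{equation}
I(V^{\bs})=\sum_{e\mid q}\varepsilon^{\bs}_e\log e,
\qquad
I(V^{\bs}[\ker\varphi_d])=\sum_{e\mid q}\varepsilon^{\bs}_e\log\gcd(d,e).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:capacity}]
We claim that a uniform input $X$ of $V^{\bs}$, conditioned on the output $Y$, is uniform on a coset of $D\cX$, where the divisor $D$ is a function of $Y$ and has law $\varepsilon^{\bs}$.
This holds for $V$.
Suppose that it holds for $V^{\bs}$, and let $U_1,U_2$ be independent and uniform on $\cX$.
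Then $X_1=U_1+\gamma U_2$ and $X_2=U_2$ are also independent and uniform.
Send them through two copies of $V^{\bs}$.
Given the outputs, they are independent and uniform on cosets $C_1$ of $D_1\cX$ and $C_2$ of $D_2\cX$; the divisors $D_1,D_2$ are independent with law $\varepsilon^{\bs}$.

Multiplication by $\gamma$ maps every subgroup of $\cX$ onto itself.
Hence, given the outputs, $U_1=X_1-\gamma X_2$ is uniform on a coset of $D_1\cX+D_2\cX=\gcd(D_1,D_2)\cX$.
Given $U_1$ as well, $U_2$ is uniform on $\gamma^{-1}(C_1-U_1)\cap C_2$, which is a coset of $D_1\cX\cap D_2\cX=\lcm(D_1,D_2)\cX$.
This proves the claim for $\bs-$ and $\bs+$.

By the claim, given $Y$, the residue $\varphi_d(X)$ is uniform on $d/\gcd(d,D)$ values.
Subtracting its conditional entropy from $\log d$ gives the second formula.
The first is the case $d=q$.
\end{IEEEproof}

\section{Main Results}

Throughout this section, $\varepsilon$ is an arbitrary probability vector on the divisors of $q$.
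Let $\cK$ be the set of prime powers $k>1$ that divide $q$, so that $|\cK|=\Omega(q)$.
For $k\in\cK$, define
\begin{equation}
c_k^{\bs}\coloneqq\sum_{d\,:\,k\mid d\mid q}\varepsilon_d^{\bs},
\end{equation}
and write $c_k$ when $\bs$ is empty.
Each of these numbers evolves without reference to the others.

\begin{lemma}
\label{lem:scalar}
For every $k\in\cK$ and every $\bs$, we have $c_k^{\bs}=f_{\bs}(c_k)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:scalar}]
A prime power divides $\gcd(D_1,D_2)$ exactly when it divides both numbers, and it divides $\lcm(D_1,D_2)$ exactly when it divides at least one.
So \eqref{eq:recursion} gives $c_k^{\bs-}=(c_k^{\bs})^2$ and $c_k^{\bs+}=1-(1-c_k^{\bs})^2$.
\end{IEEEproof}

For each $d\mid q$, put
\begin{equation}
a_d\coloneqq\min_{k\in\cK\,:\,k\mid d}c_k,
\qquad
b_d\coloneqq\max_{k\in\cK\,:\,k\nmid d}c_k,
\qquad
J_d^{\bs}\coloneqq\chi_{\bs}(a_d)\,\big(1-\chi_{\bs}(b_d)\big)\in\{0,1\},
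\end{equation}
where an empty minimum is $1$ and an empty maximum is $0$.
The next lemma is the main step.
It shows that $\varepsilon_d^{\bs}$ is usually close to the bit $J_d^{\bs}$, and it counts how often this bit equals $1$.

\begin{lemma}
\label{lem:round}
For every $d\mid q$ and $n\ge0$,
\begin{align}
\En\big|\varepsilon_d^{\bs}-J_d^{\bs}\big|&\le\frac{\Omega(q)}{2}\,\kappa^n,
\label{eq:close}\\
\Big|\,\En J_d^{\bs}-|a_d-b_d|^{+}\Big|&\le\kappa^n.
\label{eq:count}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
Fix $\bs$, and let $D$ have law $\varepsilon^{\bs}$.
We have
\begin{align*}
D=d&\iff \ind[k\mid D]=\ind[k\mid d]\ \text{ for all }k\in\cK,\\
J_d^{\bs}=1&\iff \chi_{\bs}(c_k)=\ind[k\mid d]\ \text{ for all }k\in\cK,
\end{align*}
by unique factorization and by \eqref{eq:monotone}, respectively.
Therefore $\ind[D=d]$ can differ from $J_d^{\bs}$ only if $\ind[k\mid D]\ne\chi_{\bs}(c_k)$ for some $k\in\cK$.
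Since $\Pr[k\text{ divides }D]=f_{\bs}(c_k)$ by Lemma~\ref{lem:scalar}, the union bound gives
\begin{equation}
\big|\varepsilon_d^{\bs}-J_d^{\bs}\big|
=\Pr\big[\ind[D=d]\ne J_d^{\bs}\big]
\le\sum_{k\in\cK}\big|f_{\bs}(c_k)-\chi_{\bs}(c_k)\big|.
\end{equation}
Averaging over $\bs$ and applying Lemma~\ref{lem:bec} proves \eqref{eq:close}.

For \eqref{eq:count}, we use \eqref{eq:monotone} again.
If $a_d\le b_d$, then $J_d^{\bs}=0$ for every $\bs$.
If $a_d>b_d$, then $J_d^{\bs}=\chi_{\bs}(a_d)-\chi_{\bs}(b_d)$, and Lemma~\ref{lem:bec} shows that $\En\chi_{\bs}(x)$ is within $\kappa^n/2$ of $x$ for every $x$.
\end{IEEEproof}

As in \cite{sif}, let $\mu_d^{(n)}\coloneqq\En\,\varepsilon_d^{\bs}$.
Its limit can now be read off.

\begin{theorem}
\label{th:mu}
For every $d\mid q$, the limit $\mu_d^{(\infty)}\coloneqq\lim_{n\to\infty}\mu_d^{(n)}$ exists and equals
\begin{equation}
\mu_d^{(\infty)}
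=|a_d-b_d|^{+}
=\Big|\min_{k\in\cK\,:\,k\mid d}c_k-\max_{k\in\cK\,:\,k\nmid d}c_k\Big|^{+}.
\label{eq:formula}
\end{equation}
Moreover, $|\mu_d^{(n)}-\mu_d^{(\infty)}|\le(1+\Omega(q)/2)\,\kappa^n$ for every $n\ge0$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mu}]
Combine \eqref{eq:close} and \eqref{eq:count} by the triangle inequality.
\end{IEEEproof}

The whole vector is found by one sort.
For each prime $p\mid q$, the list $c_p\ge c_{p^2}\ge\cdots$ is already ordered.
Merging these lists enumerates $\cK$ as $k_1,\dots,k_{\Omega(q)}$ so that $z_h\coloneqq c_{k_h}$ is nonincreasing in $h$ and the powers of each prime occur in increasing order.
Set $z_0\coloneqq1$, $z_{\Omega(q)+1}\coloneqq0$, $d_0\coloneqq1$, and $d_h\coloneqq\lcm(k_1,\dots,k_h)$.

\begin{corollary}
\label{cor:sort}
We have $\mu_{d_h}^{(\infty)}=z_h-z_{h+1}$ for $0\le h\le\Omega(q)$, and $\mu_d^{(\infty)}=0$ for every other divisor $d$.
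In particular, at most $\Omega(q)+1$ masses are positive.
If divisors are indexed by their exponent vectors, then $(\mu_d^{(\infty)})_{d\mid q}$ can be computed with $\mathrm{O}(\omega(q)\,\tau(q))$ additions, subtractions, and comparisons.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sort}]
The members of $\cK$ dividing $d_h$ are exactly $k_1,\dots,k_h$.
Thus $a_{d_h}=z_h$ and $b_{d_h}=z_{h+1}$, and \eqref{eq:formula} gives the stated masses.
They add up to $1$.
Since $(\mu_d^{(\infty)})_{d\mid q}$ is a limit of probability vectors, its other entries vanish.

For each prime $p\mid q$, one pass through $\varepsilon$ gives the law of the exponent of $p$, and the tail sums of this law are $c_p,c_{p^2},\dots$.
This takes $\mathrm{O}(\omega(q)\,\tau(q))$ operations in all.
Merging the lists and taking differences needs $\mathrm{O}(\omega(q)\,\Omega(q))$ more, and $\Omega(q)<\tau(q)$.
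\end{IEEEproof}

For comparison, the bound in \cite[Theorem~2]{sif} is $\mathrm{O}(\omega(q)\,\Omega(q)\,\tau(q))$.

\begin{example}
In \cite[Example~1]{sif}, $q=4500$, and the numbers $150\,\varepsilon_d$ run cyclically through $0,1,\dots,9$ as $d$ runs through the $36$ divisors in increasing order.
Corollary~\ref{cor:sort} gives
\begin{equation*}
\begin{array}{c|cccccccc}
h&0&1&2&3&4&5&6&7\\ \hline
k_h& &5&3&2&25&9&4&125\\
150\,z_h&150&121&111&100&73&51&50&36\\
d_h&1&5&15&30&150&450&900&4500\\
150\,\mu_{d_h}^{(\infty)}&29&10&11&27&22&1&14&36
\end{array}
\end{equation*}
in agreement with \cite[Table~I]{sif}.
\end{example}

We turn to the polarization theorem \cite[Theorem~3]{sif}, which we obtain with explicit error terms.

\begin{theorem}
\label{th:polar}
Let $d\mid q$ and $\delta\in(0,1)$, and put $\eta\coloneqq\min\{\delta,1-\delta\}$.
For every $n\ge0$,
\begin{align}
\Pn\big[\delta\le\varepsilon_d^{\bs}\le1-\delta\big]
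&\le\frac{\Omega(q)}{2\eta}\,\kappa^n,
\label{eq:middle}\\
\Big|\,\Pn\big[\varepsilon_d^{\bs}>1-\delta\big]-\mu_d^{(\infty)}\Big|
&\le\Big(1+\frac{\Omega(q)}{2\eta}\Big)\kappa^n.
\label{eq:top}
\end{align}
In particular, the two proportions tend to $0$ and $\mu_d^{(\infty)}$, respectively, as $n\to\infty$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:polar}]
By \eqref{eq:close} and Markov's inequality, the sequences $\bs$ with $|\varepsilon_d^{\bs}-J_d^{\bs}|\ge\eta$ have proportion at most $\Omega(q)\kappa^n/(2\eta)$.
For every other $\bs$, either $J_d^{\bs}=1$ and $\varepsilon_d^{\bs}>1-\delta$, or $J_d^{\bs}=0$ and $\varepsilon_d^{\bs}<\min\{\delta,1-\delta\}$.
This gives \eqref{eq:middle} and, together with \eqref{eq:count}, also \eqref{eq:top}.
\end{IEEEproof}

Finally, we restate the result in terms of the synthetic channels.

\begin{corollary}
\label{cor:level}
Let $V$ be the channel of Definition~\ref{def:V}.
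For every $d\mid q$ and $0<\delta<\log2$,
\begin{equation}
\lim_{n\to\infty}\Pn\big[V^{\bs}\text{ is $\delta$-close to level }d\big]=\mu_d^{(\infty)}.
\end{equation}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:level}]
Choose $0<\xi<\min\{\delta,\log2-\delta\}$.
Since $\log 2\le1$, we have $\xi<1/2$, so the sets $S_e\coloneqq\{\bs\in\{-,+\}^n:\varepsilon_e^{\bs}>1-\xi\}$, for $e\mid q$, are disjoint.
By Theorem~\ref{th:polar}, their proportions tend to the numbers $\mu_e^{(\infty)}$, which add up to $1$.
It therefore suffices to show that, for $\bs\in S_e$, the channel $V^{\bs}$ is $\delta$-close to level $d$ if and only if $e=d$.

All logarithms in Lemma~\ref{lem:capacity} lie in $[0,1]$.
Hence, for $\bs\in S_e$,
\begin{equation}
\big|I(V^{\bs})-\log e\big|<\xi,
\qquad
\big|I(V^{\bs}[\ker\varphi_d])-\log\gcd(d,e)\big|<\xi.
\end{equation}
If $e=d$, both capacities are within $\xi<\delta$ of $\log d$.
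If $e\ne d$, then $e\ge2d$ or $\gcd(d,e)\le d/2$, according to whether $d$ divides $e$ or not.
One of the two capacities then differs from $\log d$ by more than $\log2-\xi>\delta$.
\end{IEEEproof}

The range of $\delta$ cannot be enlarged in general.
For $q=2$ and $\varepsilon_1=\varepsilon_2=1/2$, we have $I(V^{\bs})=f_{\bs}(1/2)\in(0,1)$.
So every $V^{\bs}$ is $\delta$-close to level $2$ as soon as $\delta\ge\log2=1$, whereas $\mu_2^{(\infty)}=1/2$.

\section{Conclusion}

For the erasure channels of Definition~\ref{def:V}, multilevel polarization reduces to the polarization of $\Omega(q)$ BECs driven by one common sequence of transforms.
Lemma~\ref{lem:round} carries out this reduction, and both the closed formula of Theorem~\ref{th:mu} and the polarization bounds of Theorem~\ref{th:polar} follow from it directly.
The argument depends on the fact that a prime power dividing a least common multiple divides one of the two numbers.
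This reflects the distributivity of the subgroup lattice of a cyclic group, and we make no claim about non-cyclic groups or general channels.

\appendix[The Algorithm of Sakai, Iwata, and Fujisaki]

Corollary~\ref{cor:sort} already computes the asymptotic distribution.
Since \cite[Theorem~2]{sif} names a particular algorithm, we also deduce its correctness, with one index update amended, from \eqref{eq:formula}.

Write $q=p_1^{r_1}\cdots p_m^{r_m}$ with $m=\max\{2,\omega(q)\}$, where $r_2=0$ if $q$ is a prime power.
The algorithm keeps an integer $d=p_1^{t_1}\cdots p_m^{t_m}$ and a number $\alpha$.
Let $D$ have law $\varepsilon$, and let $A_i$ be the event that $p_i^{t_i+1}$ divides $D$.
For the current $d$, the algorithm uses the masses
\begin{equation}
\lambda_{i,j}=\Pr[A_i\setminus A_j],\qquad
\rho_{i,j}=\Pr[A_j\setminus A_i],\qquad
\beta_{i,j}=1-\Pr[A_i\cup A_j].
\end{equation}
It starts with $d=1$, $\alpha=0$, and a zero output vector, and it repeats the following pass while $\alpha<1$.
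\begin{enumerate}
\item Set $i\leftarrow1$. For $j=2,\dots,m$ in turn, set $l\leftarrow i$, and then set $i\leftarrow j$ if $\lambda_{i,j}\le\rho_{i,j}$.
\item Assign to $d$ the mass $\beta_{l,m}+\min\{\lambda_{l,m},\rho_{l,m}\}-\alpha$. Add this mass to $\alpha$, and replace $d$ by $p_i d$.
\end{enumerate}

Put $y_i\coloneqq\Pr[A_i]$.
Then
\begin{equation}
\lambda_{i,j}-\rho_{i,j}=y_i-y_j,
\qquad
\beta_{i,j}+\min\{\lambda_{i,j},\rho_{i,j}\}=1-\max\{y_i,y_j\}.
\end{equation}
Thus Step~1 is a search for the largest of $y_1,\dots,y_m$.
When $d\mid q$, it ends with $y_i=\max\{y_l,y_m\}=b_d$.

We claim that each pass begins with $d\mid q$, $\alpha=1-a_d$, and $a_d\ge b_d$.
This is true of the first pass.
A pass that begins in this way assigns to $d$ the correct mass $a_d-b_d=\mu_d^{(\infty)}$ and leaves $\alpha=1-b_d$.
If $b_d>0$, then $y_i>0$, so $d'=p_id$ divides $q$, and $a_{d'}=\min\{a_d,y_i\}=b_d\ge b_{d'}$.
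The claim therefore holds for the next pass.
If $b_d=0$, the algorithm stops having assigned total mass $1$, so the remaining zero entries are correct too.
There are at most $\Omega(q)+1$ passes, each costing $\mathrm{O}(m\,\tau(q))$ operations.
This gives the bound $\mathrm{O}(\omega(q)\,\Omega(q)\,\tau(q))$ of \cite[Theorem~2]{sif}.

The amendment concerns Line~9 of Algorithm~1 in the January 2018 text of \cite{sif}.
That text stores the winner of the latest comparison in a separate variable, and it continues the search with $i\leftarrow i+1$ where we have $i\leftarrow j$.
The two updates coincide at $j=2$, and the printed update is not used after $j=m$, so the outputs agree for $m\le3$.
For $m=4$ they can differ.
Take $q=2\cdot3\cdot5\cdot7$ and $\varepsilon_{10}=1$, so that $(y_1,\dots,y_4)=(1,0,1,0)$ in the first pass.
The printed rule compares the pairs $(1,2)$, $(1,3)$, and $(2,4)$, and it assigns mass $1$ to $d=1$.
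However, $\varepsilon_{10}^{\bs}=1$ for every $\bs$, so $\mu_{10}^{(\infty)}=1$.

\begin{thebibliography}{99}

\bibitem{arikan}
E.~Ar{\i}kan,
``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~55, no.~7, pp.~3051--3073, July 2009.

\bibitem{gx}
V.~Guruswami and P.~Xia,
``Polar codes: Speed of polarization and polynomial gap to capacity,''
arXiv:1304.4321, 2013.

\bibitem{hau}
S.~H.~Hassani, K.~Alishahi, and R.~Urbanke,
``On the scaling of polar codes: II. The behavior of un-polarized channels,''
arXiv:1002.3187, 2010.

\bibitem{nasser}
R.~Nasser and E.~Telatar,
``Polar codes for arbitrary DMCs and arbitrary MACs,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~62, no.~6, pp.~2917--2936, June 2016.

\bibitem{park}
W.~Park and A.~Barg,
``Polar codes for $q$-ary channels, $q=2^r$,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~59, no.~2, pp.~955--969, Feb.~2013.

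\bibitem{pilanci}
M.~Pilanci,
``Computational polarization: An information-theoretic method for resilient computing,''
arXiv:2109.03877, 2021.

\bibitem{sahebi}
A.~G.~Sahebi and S.~S.~Pradhan,
``Multilevel channel polarization for arbitrary discrete memoryless channels,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~59, no.~12, pp.~7839--7857, Dec.~2013.

\bibitem{itw}
Y.~Sakai and K.~Iwata,
``A generalized erasure channel in the sense of polarization for binary erasure channels,''
in \emph{Proc.\ IEEE Inf.\ Theory Workshop}, Cambridge, UK, Sept.~2016; arXiv:1604.04413.

\bibitem{sif}
Y.~Sakai, K.~Iwata, and H.~Fujisaki,
``Asymptotic distribution of multilevel channel polarization for a certain class of erasure channels,''
arXiv:1801.04422, Jan.~2018.

\bibitem{maec}
Y.~Sakai, K.~Iwata, and H.~Fujisaki,
``Modular arithmetic erasure channels and their multilevel channel polarization,''
arXiv:1804.09016, 2018.

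\bibitem{lattice}
Y.~Sakai, K.~Iwata, and H.~Fujisaki,
``Countably infinite multilevel source polarization for non-stationary erasure distributions,''
arXiv:1904.11721, 2019.

\end{thebibliography}

\end{document}
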